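# Exact Implementations of Acceptance Rules in the Presence of Normal Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the work needed to realise a prescribed acceptance probability in random search, when function evaluations carry normal noise of known variance. The rule may be any continuous function of the improvement offered by the candidate, on a closed interval $J$. Work is the expected duration of a sequential test, integrated over $J$. Up to absolute constant factors and an additive term of order $1/|J|$, the least work is the sum of Wald's information bound and a Besov seminorm of the rule. On a compact interval, a nonconstant rule needs finite work if and only if it avoids the values 0 and 1 and belongs to $B^2_{1,1}$. We also find, up to constant factors, the least work needed to meet a symmetric improving bias bound on a compact interval, and we transfer the main result to Bernoulli factories on compact subintervals of $(0,1)$.

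**Key words:** Bernoulli factory, Besov space, Noisy objective function, Pure random search, Sequential analysis

## 1. Introduction

Consider the problem

$$\text{minimise } g \text{ over } S, \qquad (P)$$

where each evaluation of $g$ is perturbed by an independent normal error with mean zero and known variance $\sigma^2$. A random search method holds an incumbent point, draws a candidate, and uses noisy evaluations to choose between them. The choice is summarised by an *acceptance rule*: the probability $a(y)$ of accepting a candidate that improves on the incumbent by $y$.

Alexander, Bulger, Calvin, Romeijn and Sherriff [1] based a generalisation of pure random search on this notion, and proved that it converges in probability when the rules have their *improving bias* property. They examined two implementations. ICARS decides with a fixed confidence and needs infinite expected work per iteration. ISSARS uses a fixed sample size, even when the decision is obvious. They proposed sequential analysis as the way to understand what lies between the two. The general question behind their examples is which acceptance rules can be implemented, and with how much work.

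We answer this question for every continuous rule $a$ on a closed interval $J$ of possible improvements. Let $W_J(a)$ be the least expected duration, integrated over $J$, of a test that accepts with probability exactly $a(y)$ for each $y\in J$. In units where $2\sigma^2=1$, we prove that

$$c\,\big(I_J(a)+B_J(a)\big)\;\leqslant\; W_J(a)\;\leqslant\; C\,\big(I_J(a)+B_J(a)+1/|J|\big), \tag{1}$$

with absolute constants $c,C>0$. Here $I_J$ is the integral of Wald's information bound [21], and $B_J$ is the seminorm of the Besov space $B^2_{1,1}(J)$. Neither term can be omitted. The rule need not be monotone, and the constants do not deteriorate as it approaches 0 or 1. Only evaluations are counted, not auxiliary computation.

Work on noisy random search has mainly analysed particular tests; see Devroye [6] and, recently, Ding, Rinaldi and Vicente [7] and Zhou and Spall [22]. For Metropolis sampling and simulated annealing under normal noise, particular rules satisfying detailed balance were constructed by Ceperley and Dewing [3] and by Ball, Branke and Meisel [2]. Sequential analysis usually constrains error probabilities or minimises a Bayes risk [14, 18, 19], whereas here the whole operating characteristic is prescribed.

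The closest earlier work concerns *Bernoulli factories*, which turn tosses of a $p$-coin into one toss of an $a(p)$-coin. Keane and O'Brien [13] determined when a factory exists. Nacu and Peres [17] related exponential tails of the number of tosses to analyticity. Holtz, Nazarov and Peres [10] related tails of order $n^{-\alpha/2}$ to $C^\alpha$ smoothness for noninteger $\alpha$; a finite mean corresponds to the excluded case $\alpha=2$. Factories of optimal order are known for linear functions [12] and, asymptotically, for certain power series [15]. We know of no earlier matching bounds for an arbitrary function, with either coins or normal observations.

Section 2 sets out the model and proves the lower bound in (1). Section 3 constructs a test that attains the upper bound. Section 4 treats particular rules, improving bias and coins.

## 2. Acceptance Rules and Tests

Let $\delta$ be a sampling distribution on $S$. We study the algorithms of [1] in which acceptance depends on the two points only through the improvement.

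**Generalised pure random search (GPRS)**

> Step 0. Draw the first incumbent $X$ from $\delta$.
>
> Step 1. Draw a candidate $Z$ from $\delta$. Its improvement $y=g(X)-g(Z)$ is not observed.
>
> Step 2. Run a test that accepts with probability $a(y)$, where $a$ is the rule for this pass.
>
> Step 3. If the test accepts, replace $X$ by $Z$. Go to Step 1.

Take $2\sigma^2=1$; for other variances, all durations are multiplied by $2\sigma^2$. Differences of paired evaluations are then independent $N(y,1)$ variables. Their partial sums are the values at integer times of a Brownian motion $Y_t$ with drift $y$.

A *test* is a stopping time $T$ for this process, together with a decision to accept or reject when $T<\infty$. Independent randomisation is allowed. The test *implements $a$ on $J$* if, for every $y\in J$, it stops almost surely and accepts with probability $a(y)$. Throughout, $J$ is a closed interval of length $|J|\in(0,\infty]$. Define

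$$W_J(a)=\inf\int_J \mathsf E_yT\,\mathrm dy,$$

where the infimum is over tests implementing $a$ on $J$, and $\inf\emptyset=\infty$.

Continuous time is only a convenience. A procedure using $N$ pairs of evaluations is a test with $T=N$. Conversely, interpolation by Brownian bridges allows any test to be run with at most $T+1$ pairs. Suppose that the improvement has a density which lies between $w_0$ and $w_1$ on $J$ and vanishes elsewhere. Then the least expected number of pairs in a pass lies between

$$w_0W_J(a)\quad\text{and}\quad 1+w_1W_J(a). \tag{2}$$

Pairing loses at most a constant factor: even if $g(X)$ is known exactly, an evaluation of $g(Z)$ can be simulated from two units of time.

Write $\mathrm{kl}(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$ and

$$\Delta_h^3a(x)=a(x+3h)-3a(x+2h)+3a(x+h)-a(x).$$

For continuous $a:J\to[0,1]$ and $x\in J$, put

$$i_a(x)=\sup_{y\in J,\;y\ne x}\frac{\mathrm{kl}(a(x),a(y))}{(x-y)^2},\qquad b_a(x)=\int_{\{h>0\,:\,x+3h\in J\}}\frac{|\Delta_h^3a(x)|}{h^3}\,\mathrm dh.$$

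The two terms in (1) are

$$I_J(a)=\int_Ji_a(x)\,\mathrm dx,\qquad B_J(a)=\int_Jb_a(x)\,\mathrm dx.$$

We use $B_J$ for real-valued functions as well. The notation $u\lesssim v$ means $u\leqslant Cv$, with $C$ absolute unless stated otherwise, and $u\asymp v$ means $u\lesssim v\lesssim u$. Finally, let $\gamma(y)=e^{-y^2/2}$, and call $\gamma_{\xi,\ell}(y)=\gamma((y-\xi)/\ell)$ the *bump* with centre $\xi$ and width $\ell$.

THEOREM 2.1. *Let $a$ be the acceptance probability of a test for which $W=\int_J\mathsf E_yT\,\mathrm dy$ is finite. Then $a$ is continuously differentiable on $J$, and*

$$\sup_J|a'|\lesssim W+\frac1{|J|},\qquad B_J(a)\lesssim W,\qquad i_a(x)\leqslant\tfrac12\mathsf E_xT\quad(x\in J).$$

*Proof.* By Wald's likelihood ratio identity (see [19]),

$$a(y)=\mathsf E_0\big[e^{yY_T-y^2T/2};\ T<\infty,\ \text{accept}\big].$$

When $T>0$, the exponential equals $e^{Y_T^2/(2T)}\gamma_{\xi,\ell}(y)$, with $\xi=Y_T/T$ and $\ell=T^{-1/2}$. Hence there are a constant $a_0\geqslant0$ and a positive measure $\mu$ such that

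$$a(y)=a_0+\int\gamma_{\xi,\ell}(y)\,\mu(\mathrm d\xi,\mathrm d\ell). \tag{3}$$

Put $s(y)=|y-\xi|/\ell^2$, which corresponds to $|Y_T-yT|$. The same identity and the inequality $\mathsf E_y(Y_T-yT)^2\leqslant\mathsf E_yT$ give

$$\int\big(\ell^{-2}+s(y)^2\big)\gamma_{\xi,\ell}(y)\,\mathrm d\mu\leqslant2\,\mathsf E_yT. \tag{4}$$

We now estimate a single bump $\Gamma=\gamma_{\xi,\ell}$. Let $y_0$ be the point of $J$ nearest to $\xi$, and set

$$\Gamma_0=\Gamma(y_0),\qquad \frac1\rho=\frac1\ell+s(y_0),\qquad\rho'=\min(\rho,|J|).$$

For $y\in J$, write $v=|y-y_0|/\rho$ and $\theta=\rho/\ell\in(0,1]$. Then $s(y_0)\leqslant s(y)\leqslant(1+v)/\rho$, and

$$\Gamma(y)/\Gamma_0=\exp\big(-(1-\theta)v-\theta^2v^2/2\big).$$

This ratio is at most $e^{1/2-v}$, and it is at least $e^{-3/2}$ when $v\leqslant1$. Since $J$ contains an interval of length $\rho'/2$ adjacent to $y_0$,

$$\int_J\Gamma\gtrsim\Gamma_0\rho',\qquad\int_J(\ell^{-2}+s^2)\Gamma\gtrsim\frac{\Gamma_0\rho'}{\rho^2}.$$

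Also $|\Gamma'|=s\Gamma$ and $|\Gamma'''|\leqslant(s^3+3s/\ell^2)\Gamma$, so $|\Gamma^{(m)}(y)|\lesssim\Gamma_0\rho^{-m}e^{-v/2}$ for $m=0,1,3$. The integral of $|\Delta_h^3\Gamma(x)|$ over admissible $x$ is therefore at most

$$\min\Big(h^3\int_J|\Gamma'''|,\ 8\int_J\Gamma\Big)\lesssim\Gamma_0\rho'\min(h^3/\rho^3,1).$$

It follows that

$$B_J(\Gamma)\lesssim\frac{\Gamma_0\rho'}{\rho^2}\lesssim\int_J(\ell^{-2}+s^2)\Gamma,\qquad \sup_J|\Gamma'|\lesssim\frac{\Gamma_0}{\rho}\lesssim\int_J(\ell^{-2}+s^2+|J|^{-2})\Gamma.$$

Integrate these bounds against $\mu$, using (4) and $a\leqslant1$. This proves the first two inequalities, and dominated convergence shows that $a'$ exists and is continuous.

The rejection probability is continuous for the same reason. The probability of stopping equals one almost everywhere on $J$, and hence everywhere on $J$. When $\mathsf E_xT<\infty$, the relative entropy of the stopped experiment under $x$ with respect to $y$ is $(x-y)^2\mathsf E_xT/2$. It is at least the relative entropy of the decision. This is Wald's inequality, and it gives the last assertion. $\square$

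## 3. Implementing an Arbitrary Rule

We reverse the argument leading to (3). For $f\geqslant0$ on $J$, define

$$G_J(f)=\inf\Big\{\int\frac{\mathrm d\mu}{\ell}\ :\ f=f_0+\int\gamma_{\xi,\ell}\,\mathrm d\mu\ \text{ on }J\Big\},$$

where $f_0$ ranges over nonnegative constants and $\mu$ over positive measures. This functional is positively homogeneous and countably subadditive.

We first show that representations of $a$ and $1-a$ can be turned into a test, and then we construct the representations. *Signed* sums of bumps are familiar from Meyer's bump algebra [16]. The difficulty here is to make every coefficient positive, even where the function is extremely small.

### 3.1. A RACE BETWEEN BUMPS

LEMMA 3.1. *There is an absolute constant $c_0\in(0,1)$ such that each rule $c_0\gamma_{\xi,\ell}$ is implemented on $\mathbb R$ by a test with $T\lesssim\ell^{-2}$ and $\int_{\mathbb R}\mathsf E_yT\,\mathrm dy\lesssim1/\ell$. Moreover, $G_{\mathbb R}(1-c_0\gamma_{\xi,\ell})\lesssim1/\ell$.*

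*Proof.* For $k\geqslant0$, let block $k$ be the time interval $(4^{-k}/3,\,4^{1-k}/3]$. Let $M_k$ be the increment of $Y$ over this block divided by its length, so that $M_k\sim N(y,4^k)$. Using independent randomisation, declare the block passed with probability $\exp(-8^{-k}M_k^2/2)$. The blocks are then passed independently, with probabilities

$$(1+2^{-k})^{-1/2}e^{-v_ky^2/2},\qquad v_k=\frac{8^{-k}}{1+2^{-k}}.$$

Almost surely only finitely many blocks fail. Reject at the end of the earliest failed block, and accept at time $4/3$ if none fails. The acceptance probability is $c_0e^{-vy^2/2}$, where $c_0=\prod_k(1+2^{-k})^{-1/2}$ and $v=\sum_kv_k$. Block $k$ is observed only if block $k+1$ is passed, so

$$\int_{\mathbb R}\mathsf E_yT\,\mathrm dy\leqslant\sum_k4^{-k}\sqrt{2\pi/v_{k+1}}<\infty.$$

Subtracting the drift $\xi$ and applying Brownian scaling gives the first assertion. For the second, exchange the two decisions, apply (3), and integrate (4) over $y$. $\square$

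We call this test the *bump test* for $(\xi,\ell)$. Suppose that $(f_+,\mu_+)$ and $(f_-,\mu_-)$ represent $a$ and $1-a$ on $J$, with $\int\ell^{-1}\mathrm d\mu_\pm<\infty$. The following is a Poisson version of the two-coin algorithm [9] and the Bernoulli race [8].

**Bump race**

> Step 1. For each sign, draw an independent Poisson process of pairs $(\xi,\ell)$ with intensity $\mu_\pm$.
>
> Step 2. Run the bump tests for these pairs on successive stretches of $Y$.
>
> Step 3. Let $N_\pm$ be the number of acceptances with the given sign, plus an independent Poisson variable with mean $c_0f_\pm$.
>
> Step 4. If $N_++N_-=0$, go to Step 1. Otherwise accept with probability $N_+/(N_++N_-)$.

LEMMA 3.2. *We have $W_J(a)\lesssim G_J(a)+G_J(1-a)$.*

*Proof.* The sum of $1/\ell$ over the pairs drawn in Step 1 has finite mean. Thus $\sum\ell^{-2}<\infty$ almost surely, and Step 2 has finite duration even if there are infinitely many pairs.

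Let $y\in J$. By the strong Markov property and Poisson thinning, $N_+$ and $N_-$ are independent Poisson variables with means $c_0a(y)$ and $c_0(1-a(y))$. Given their sum, $N_+$ is binomial with success probability $a(y)$. Hence the race accepts with probability $a(y)$.

The rounds are independent and identically distributed, and their expected number is $(1-e^{-c_0})^{-1}$. By Lemma 3.1, the expected duration of one round has integral at most $C\int\ell^{-1}\mathrm d(\mu_++\mu_-)$. Wald's equation completes the proof. $\square$

### 3.2. POSITIVE REPRESENTATION AT ONE SCALE

For a closed interval $K$ with $1\leqslant|K|\leqslant\infty$, put $\|u\|_K=\int_K|u|+B_K(u)$. This is a norm for $B^2_{1,1}(K)$. We use three standard properties of this space (see [4, Chapters 2 and 6], [5] and [20, Chapter 2]). For continuous functions of finite norm:

- **(B1)** Every $u$ on $K$ has a continuous extension $U$ to $\mathbb R$ with $\|U\|_{\mathbb R}\lesssim\|u\|_K$.
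- **(B2)** $\|\eta u\|_K\lesssim\|\eta\|_{C^3(K)}\|u\|_K$.
- **(B3)** $\sup|U|+\sup|U'|\lesssim\|U\|_{\mathbb R}$.

LEMMA 3.3. *If $u\geqslant0$ is continuous on $K$ and $\|u\|_K\leqslant M$, then $G_K(\gamma\,(1+u))$ is bounded by a constant depending only on $M$.*

*Proof.* In this proof, constants may depend on $M$. Extend $u$ by (B1). The extension is Lipschitz by (B3), so it exceeds $-1/4$ within a fixed distance of $K$. Multiply it by a smooth cutoff which equals one on $K$ and vanishes beyond that distance. By (B2), we obtain an extension $U\geqslant-1/4$ with $\|U\|_{\mathbb R}\lesssim1$.

Let $p_j$ be the centred normal density with standard deviation $2^{-j}$. Let $\chi$ be smooth and even, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Define $v_n$ and $w_j$ through their Fourier transforms:

$$\hat v_n(\omega)=\frac{\chi(2^{-n}\omega)}{\hat p_n(\omega)}\hat U(\omega),\qquad \hat w_j(\omega)=\frac{\chi(2^{-j}\omega)-\chi(2^{1-j}\omega)}{\hat p_j(\omega)}\hat U(\omega).$$

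Then $U=p_n*v_n+\sum_{j>n}p_j*w_j$ pointwise, for every $n\geqslant0$.

The function $v_n$ is the convolution of $U$ with a fixed Schwartz kernel of integral one, rescaled to width $2^{-n}$. Since $U$ is Lipschitz, $\sup|v_n-U|\lesssim2^{-n}$.

If $2^{-j}\leqslant h\leqslant2^{1-j}$, then $1/2\leqslant|h\omega|\leqslant4$ on the support of the multiplier defining $w_j$. Dividing this multiplier by $(e^{ih\omega}-1)^3$ gives a smooth function of $2^{-j}\omega$, whose support and derivatives are bounded uniformly in $j$ and $h$. Hence $\int|w_j|\lesssim\int|\Delta_h^3U|$, and so

$$\sum_{j>0}4^j\int|w_j|\lesssim B_{\mathbb R}(U)\lesssim1.$$

Consequently $\sum_{j>n}p_j*w_j=\int\gamma_{\xi,\ell}\,\mathrm d\nu$ for a signed measure $\nu=\nu^+-\nu^-$, with $\int\ell^{-1}\mathrm d|\nu|\lesssim1$ and total variation $\|\nu\|\lesssim2^{-n}$.

Fix $n$, depending only on $M$, such that $v_n\geqslant-1/2$ and $\|\nu\|\leqslant c_0/2$. Then $1+U=F_1+F_2$, where

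$$F_1=p_n*\big(v_n+\tfrac12\big),\qquad F_2=\Big(\frac12-\frac{\|\nu^-\|}{c_0}\Big)+\int\gamma_{\xi,\ell}\,\mathrm d\nu^++\frac1{c_0}\int(1-c_0\gamma_{\xi,\ell})\,\mathrm d\nu^-.$$

Both functions are bounded, and $F_1$ is a positive mixture of bumps of width $2^{-n}$. In the last integral, substitute translates and dilates of one representation of $1-c_0\gamma$ from Lemma 3.1. This shows that $G_{\mathbb R}(F_2)\lesssim1$.

Finally, $\gamma\gamma_{\xi,\ell}$ is a multiple of a bump of width $(1+\ell^{-2})^{-1/2}$. The ratio of its height to its width is

$$(2\pi)^{-1/2}(1+\ell^{-2})\int_{\mathbb R}\gamma\gamma_{\xi,\ell}.$$

Therefore $G_{\mathbb R}(\gamma F_1)\leqslant(1+4^n)\sup F_1$ and $G_{\mathbb R}(\gamma F_2)\leqslant\sup F_2+G_{\mathbb R}(F_2)$. Adding these bounds proves the lemma. $\square$

### 3.3. CHOICE OF THE LOCAL SCALE

Let $a$ be continuous and nonconstant, with $I_J(a)+B_J(a)<\infty$. Then $0<a<1$, since otherwise $i_a$ would be infinite on an interval. Let $f$ be either $a$ or $1-a$. Let $\lambda$ be the measure on $J$ with density $i_a+b_a+f/|J|^2$, so that

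$$0<\lambda(J)\leqslant I_J(a)+B_J(a)+1/|J|. \tag{5}$$

Write $J(x,r)=J\cap[x-r,x+r]$.

We shall cut $f$ into pieces of the kind treated in Lemma 3.3. Each piece has Gaussian tails, and all the tails together must fit beneath $f$. The next lemma chooses the widths. Its third property is modelled on Hörmander's temperate metrics and weights [11].

LEMMA 3.4. *There is a measurable function $\ell:J\to(0,\infty)$, with $4\ell\leqslant|J|$, such that:*

*(i) $\int_Jf/\ell^2\lesssim\lambda(J)$;*

*(ii) $\ell(x)\,\lambda(J(x,4\ell(x)))\leqslant f(x)$ for all $x\in J$;*

*(iii) for all $x,y\in J$,*

$$\max\Big\{\frac{f(x)}{f(y)},\ \frac{f(y)}{f(x)},\ \frac{\ell(x)}{\ell(y)},\ \frac{\ell(y)}{\ell(x)},\ 1+\frac{|x-y|}{\ell(y)}\Big\}\lesssim\exp\frac{(x-y)^2}{40\,\ell(x)^2}.$$

*Proof.* Put $V=\log f$. Let $r(x)$ be the largest $r\leqslant|J|$ for which $r\lambda(J(x,r))\leqslant f(x)/2$. It is positive and finite. We first show that

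$$|V(x)-V(y)|\lesssim1+\frac{(x-y)^2}{r(x)^2}\qquad(x,y\in J). \tag{6}$$

Let $D(p,q)=p\log(p/q)-p+q$. Then $D\geqslant0$ and $\mathrm{kl}(p,q)=D(p,q)+D(1-p,1-q)$. The interval $J(x,r(x))$ has length at least $r(x)$, so it contains a point $x'$ with $i_a(x')\leqslant f(x)/(2r(x)^2)$. Thus

$$D(f(x'),f(y))\leqslant\frac{f(x)(x'-y)^2}{2r(x)^2}\qquad(y\in J).$$

Taking $y=x$ gives $D(f(x')/f(x),1)\leqslant1/2$, which forces $f(x')\asymp f(x)$. Now (6) follows from the inequality $D(p,q)\geqslant p(|\log(p/q)|-1)$.

Next,

$$f(x)/r(x)\lesssim\lambda(J(x,r(x))). \tag{7}$$

If $r(x)<|J|$, this holds because the inequality defining $r(x)$ is an equality. If $r(x)=|J|$, then $f\asymp f(x)$ on $J$ by (6), and the term $f/|J|^2$ in the density of $\lambda$ gives (7). In particular, $r(x)\gtrsim f(x)/\lambda(J)$.

For each integer $j$, the function $r$ is therefore bounded away from zero on $E_j=\{j\leqslant V<j+1\}$. Go through the dyadic ranges of $r$ on $E_j$ in increasing order. In each range, select a maximal family of intervals $J(x,r(x))$, $x\in E_j$, that are disjoint from one another and from those already selected for this $j$.

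Let $x_i$ list the selected centres for all $j$, and put $r_i=r(x_i)$. By (6), a point belongs to selected intervals for only boundedly many $j$. Hence (7) gives

$$\sum_if(x_i)/r_i\lesssim\lambda(J). \tag{8}$$

By maximality, for each $x\in J$ there is an $i$ such that

$$|V(x)-V(x_i)|\leqslant1,\qquad r_i\leqslant2r(x),\qquad|x-x_i|\leqslant3r(x). \tag{9}$$

For a small absolute constant $\epsilon>0$, define

$$\ell(x)=\epsilon\inf_i\rho_i(x)^{1/4}\big(\rho_i(x)+|x-x_i|\big)^{3/4},\qquad\rho_i(x)=r_ie^{2|V(x)-V(x_i)|}.$$

This function is positive, because $\rho_i(x)\geqslant r_if(x)/f(x_i)\gtrsim f(x)/\lambda(J)$. By (9), $\ell(x)\leqslant18\epsilon r(x)$. For small $\epsilon$ this gives $4\ell\leqslant r\leqslant|J|$, and (ii) follows. Moreover,

$$\frac{f(x)}{\ell(x)^2}\leqslant\epsilon^{-2}\sum_i\frac{f(x_i)}{r_i^{1/2}(r_i+|x-x_i|)^{3/2}}.$$

Integrating and using (8) proves (i).

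For (iii), put

$$H=e^{2|V(x)-V(y)|},\qquad s=1+\frac{|x-y|}{\ell(x)},\qquad t=1+\frac{|x-y|}{\ell(y)}.$$

For every $i$, we have $\rho_i(x)\leqslant H\rho_i(y)$ and $\rho_i(y)+|y-x_i|\geqslant\ell(y)$. Hence $\ell(x)\leqslant Ht^{3/4}\ell(y)$ and, symmetrically, $\ell(y)\leqslant Hs^{3/4}\ell(x)$. The first of these gives

$$t=1+(s-1)\frac{\ell(x)}{\ell(y)}\leqslant sHt^{3/4},$$

so that $t\leqslant(sH)^4$. All five quantities in (iii) are therefore at most $(sH)^4$. By (6) and $\ell\leqslant18\epsilon r$, we have $H^4\lesssim\exp(C\epsilon^2(s-1)^2)$. Also $s^4\lesssim\exp((s-1)^2/80)$. Choosing $\epsilon$ with $C\epsilon^2\leqslant1/80$ proves (iii). $\square$

### 3.4. THE LEAST WORK

We can now prove the main result.

THEOREM 3.5. *For every closed interval $J$ of positive length and every continuous $a:J\to[0,1]$,*

$$I_J(a)+B_J(a)\ \lesssim\ W_J(a)\ \lesssim\ I_J(a)+B_J(a)+1/|J|.$$

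*In particular, $W_J(a)\asymp I_J(a)+B_J(a)$ when $J$ is unbounded.*

*Proof.* The lower bound follows from Theorem 2.1. A constant rule needs no observations, so we may adopt the assumptions and notation of Section 3.3. By Lemma 3.2 and (5), it suffices to prove that $G_J(f)\lesssim\lambda(J)$.

For a small absolute constant $c\leqslant1$, choose a maximal family of disjoint intervals $Q_k=J(y_k,c\ell_k)$, where $y_k\in J$ and $\ell_k=\ell(y_k)$. Put $f_k=f(y_k)$ and $\gamma_k=\gamma_{y_k,\ell_k}$. By Lemma 3.4(iii),

$$\ell(x)\asymp\ell(y)\ \text{ and }\ f(x)\asymp f(y)\quad\text{whenever }|x-y|\leqslant4\max(\ell(x),\ell(y)). \tag{10}$$

Every interval $J(y,c\ell(y))$ meets some $Q_k$. If $c$ is small enough, (10) then gives $|y-y_k|\leqslant\ell_k$. Also, since $|Q_k|\geqslant c\ell_k$,

$$\sum_kf_k/\ell_k\lesssim\int_Jf/\ell^2\lesssim\lambda(J). \tag{11}$$

Let $\psi\geqslant0$ be smooth, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Put $\psi_k(y)=\psi((y-y_k)/\ell_k)$. By (10) and the disjointness of the $Q_k$, only boundedly many $\psi_k$ are nonzero on any interval $J(y,\ell(y))$, and these have $\ell_k\asymp\ell(y)$. Thus $\phi_k=\psi_k/\sum_j\psi_j$ defines a partition of unity on $J$, with $|\phi_k^{(m)}|\lesssim\ell_k^{-m}$ for $m\leqslant3$.

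Now consider $L=\sum_kf_k\gamma_k$. Let $y\in J$, $0\leqslant m\leqslant3$ and $z=|y-y_k|/\ell_k$. By Lemma 3.4(iii), each of

$$\frac{f_k}{f(y)},\qquad\frac{\ell(y)}{\ell_k},\qquad\sup_{x\in Q_k}\Big(1+\frac{|x-y|}{\ell(y)}\Big)$$

is at most $Ce^{z^2/40}$. We use these bounds once, $m+1$ times and twice, respectively. Since $7/40<1/4$, we obtain

$$f_k|\gamma_k^{(m)}(y)|\lesssim\frac{f_k}{\ell_k^m}e^{-z^2/4}\lesssim\frac{f(y)}{\ell(y)^m}\int_{Q_k}\Big(1+\frac{|x-y|}{\ell(y)}\Big)^{-2}\frac{\mathrm dx}{\ell(y)}.$$

The $Q_k$ are disjoint, so the differentiated series converge locally uniformly, and

$$|L^{(m)}(y)|\lesssim f(y)\,\ell(y)^{-m}\qquad(y\in J,\ 0\leqslant m\leqslant3). \tag{12}$$

In particular, $\kappa L\leqslant f$ on $J$ for an absolute constant $\kappa>0$. Hence, on $J$,

$$f=\sum_k\kappa f_k\gamma_k(1+u_k),\qquad\text{where }u_k=\frac{\phi_k\,(f-\kappa L)}{\kappa f_k\gamma_k}\geqslant0. \tag{13}$$

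Fix $k$ and change to the variable $(y-y_k)/\ell_k$. This takes $J$ to an interval $K$ of length at least 4 that contains zero. Put $K'=K\cap[-4,4]$. On $K'$, the function $f/f_k$ is bounded by (10), and Lemma 3.4(ii) gives

$$B_{K'}(f/f_k)\leqslant\frac{\ell_k}{f_k}\,\lambda(J(y_k,4\ell_k))\leqslant1.$$

The functions $\phi_k/\gamma_k$ and $L/f_k$ have bounded $C^3(K')$ norms, the latter by (10) and (12). Thus (B2) gives $\|u_k\|_{K'}\lesssim1$.

Since $u_k$ vanishes outside $[-2,2]$, its nonzero third differences with step at most $1/2$ involve only points of $K'$. Larger steps contribute at most $C\int_K|u_k|$ to $B_K(u_k)$. Therefore $\|u_k\|_K\lesssim1$.

Apply Lemma 3.3 and return to the original variable. We obtain $G_J(\gamma_k(1+u_k))\lesssim1/\ell_k$. By (13) and (11),

$$G_J(f)\lesssim\sum_kf_k/\ell_k\lesssim\lambda(J).\qquad\square$$

## 4. Consequences

### 4.1. RULES WITH FINITE WORK

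By (2), the following criterion decides whether a pass of GPRS can have finite expected work, when the improvement has a density bounded above and away from zero on its range $J$.

COROLLARY 4.1. *Let $J$ be compact and let $a:J\to[0,1]$ be nonconstant. Then $W_J(a)<\infty$ if and only if $a$ is continuous, $0<a<1$ on $J$, and $B_J(a)<\infty$.*

*Proof.* Necessity follows from Theorem 2.1 and the observation at the start of Section 3.3. Conversely, such a rule is Lipschitz, by (B1) and (B3) after rescaling $J$. Since $\mathrm{kl}(p,q)\leqslant(p-q)^2/(q(1-q))$, the function $i_a$ is bounded. Theorem 3.5 applies. $\square$

The acceptance probability of ICARS jumps at zero, which is the obstruction found in [1, Theorem 3.1]. Theorem 2.1 shows that a corner is already enough. For example, the damped Metropolis rule $\frac12\min(1,e^y)$ is Lipschitz and has finite $I_J$ on every compact interval. Yet every implementation of it has infinite expected work, whenever the density of the improvement is bounded away from zero near the origin.

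For smooth examples, take $J=[-1,1]$ and $0<\epsilon\leqslant1/2$, and let $\Phi$ be the standard normal distribution function. The first three rules below have $B_J\asymp1/\epsilon$, so they differ only through $I_J$.

- **The ISSARS rule** $\Phi(y/\epsilon)$ has $W_J\asymp\epsilon^{-2}$. A test of fixed duration $\epsilon^{-2}$ implements it, and taking $y=\pm1$ in $i_a$ gives the lower bound. No sequential implementation of this rule saves more than a constant factor.
- **The logistic rule** $1/(1+e^{-y/\epsilon})$ has $W_J\asymp\epsilon^{-1}\log(1/\epsilon)$. Wald's test with boundaries $\pm1/(2\epsilon)$ implements it, with $\mathsf E_xT=\tanh(x/(2\epsilon))/(2\epsilon x)$. Taking $y=-x$ in $i_a$ matches this.
- **The Cauchy rule** $\frac12+\frac1\pi\arctan(y/\epsilon)$ has $W_J\asymp\epsilon^{-1}$. Indeed, for $\epsilon=1$ on the whole line, $i_a(x)\lesssim\log(2+|x|)/(1+x^2)$, and the claim follows by scaling.
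- **The oscillating rule** $\frac12+\eta\sin(y/\epsilon)$, with $\epsilon^2\leqslant\eta\leqslant1/4$, has $I_J\asymp\eta^2/\epsilon^2$ and $W_J\asymp B_J\asymp\eta/\epsilon^2$. Thus Wald's bound can be too small by an arbitrarily large factor, even for analytic rules.

### 4.2. THE WORK NEEDED FOR IMPROVING BIAS

The improving bias property of [1] does not prescribe the rule at a given pass. It only bounds the probability of a wrong decision. We consider symmetric bounds on $J=[-R,R]$: an improvement $t>0$ may be rejected, and a deterioration $t$ accepted, with probability at most $\alpha(t)$. Here $\alpha:(0,R]\to(0,1/2]$ is nonincreasing. Put

$$\Lambda(t)=\log\frac{1-\alpha(t)}{\alpha(t)},\qquad\beta=\sup_{0<t\leqslant R}\frac{\Lambda(t)}t,\qquad q(x)=\sup_{x\leqslant t\leqslant R}\frac{\Lambda(t)}{t^2}.$$

Assume that $\Lambda(R)\geqslant1$, so that $\beta\geqslant1/R$. When $\beta<\infty$, let

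$$x_j=2^j/\beta,\qquad\tau_j=16\big(q(x_j)+(j+1)x_j^{-2}\big)\qquad(j\geqslant0,\ x_j\leqslant R).$$

The following test is in the spirit of the curved stopping boundaries of Schwarz [18] and Lai [14].

**Staged test**

> Step 0. Let $j$ be the largest integer with $x_j\leqslant R$.
>
> Step 1. Observe for a further time $\tau_j$. Let $M_j$ be the increment divided by $\tau_j$.
>
> Step 2. If $j=0$ or $|M_j|\geqslant x_j$, stop, and accept exactly when $M_j>0$.
>
> Step 3. Decrease $j$ by one and go to Step 1.

THEOREM 4.2. *Let $\alpha$ be as above, with $\Lambda(R)\geqslant1$. Among tests that meet the bound $\alpha$, the infimum of $\int_J\mathsf E_yT\,\mathrm dy$ is within absolute constant factors of*

$$\beta+\int_{1/\beta}^Rq(x)\,\mathrm dx.$$

*It is finite exactly when $\beta<\infty$, and the staged test then attains this order.*

*Proof.* Consider a test that meets the bound and has finite integral $W$. If $\Lambda(t)\geqslant1$ and $0<x\leqslant R$, then

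$$\mathrm{kl}(a(x),a(-t))\geqslant\mathrm{kl}(\tfrac12,\alpha(t))=\log\cosh(\Lambda(t)/2)\gtrsim\Lambda(t).$$

Theorem 2.1 gives $\mathsf E_xT\gtrsim\Lambda(t)/(x+t)^2$. Integrating over $0<x<t$ gives $\Lambda(t)/t\lesssim W$, and in particular $1/R\lesssim W$. If instead $\Lambda(t)<1$, the bound on $a'$ gives

$$\Lambda(t)\lesssim1-2\alpha(t)\leqslant a(t)-a(-t)\lesssim tW.$$

Thus $\beta\lesssim W$. The same two cases show that $q(x)\lesssim\mathsf E_xT+x^{-2}$. Hence $\int_{1/\beta}^Rq\lesssim W+\beta\lesssim W$, which proves the lower bound.

Next we check that the staged test meets the bound. By symmetry, we may take $y=t>0$. Suppose first that $t\geqslant x_0$. Since $q(x_j)\max(x_j,t)^2\geqslant\Lambda(t)$, the error probability is at most

$$\sum_je^{-\tau_j\max(x_j,t)^2/2}\leqslant\sum_je^{-8\Lambda(t)-8(j+1)}\leqslant\tfrac12e^{-\Lambda(t)}\leqslant\alpha(t).$$

Suppose now that $t<x_0$. Stage $j=0$ is reached with probability at least $1-\sum_{j\geqslant1}2e^{-2(j+1)}\geqslant3/4$. Every stage is at least as likely to decide correctly as wrongly. By concavity of $\Phi$ on $[0,\infty)$, the probability of a correct decision therefore exceeds that of a wrong one by at least

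$$\tfrac34\big(2\Phi(4\beta t)-1\big)\geqslant\beta t/2\geqslant\tanh(\Lambda(t)/2)=1-2\alpha(t).$$

So the bound is met in both cases.

Except at the start, stage $j$ is run only if $|M_{j+1}|<x_{j+1}$. The probability of that event has integral $4x_j$ over $y\in\mathbb R$. For the starting stage, $|J|\leqslant4x_j$. Hence

$$\int_J\mathsf E_yT\,\mathrm dy\leqslant4\sum_j\tau_jx_j\lesssim\beta+\sum_jx_jq(x_j).$$

Finally, $x_0q(x_0)\leqslant\beta$, and $x_jq(x_j)\leqslant2\int_{x_{j-1}}^{x_j}q$ for $j\geqslant1$. $\square$

### 4.3. BERNOULLI FACTORIES

Let $N_J(a)$ be the infimum of $\int_J\mathsf E_pN\,\mathrm dp$ over procedures that use $N$ tosses of a $p$-coin to produce an $a(p)$-coin, for every $p\in J$. Auxiliary randomness is free.

COROLLARY 4.3. *Let $J\subset(0,1)$ be a compact interval and let $a:J\to[0,1]$ be continuous. Then*

$$1+N_J(a)\asymp1+I_J(a)+B_J(a),$$

*with constants depending only on $J$. In particular, a continuous $a:J\to(0,1)$ has a factory whose expected number of tosses is integrable over $J$ if and only if $a\in B^2_{1,1}(J)$.*

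*Proof.* By Theorem 3.5, Corollary 4.1 and Wald's equation, it suffices to simulate each kind of observation from the other with bounded expected cost.

Given the coin, propose $x$ from the density proportional to $\gamma(x)e^{\max(x,0)}$. Toss the coin a Poisson number of times, with mean $|x|$. Keep $x$ if $x>0$ and all tosses are heads, or if $x\leqslant0$ and all are tails; otherwise repeat. The retained value has density proportional to $\gamma(x)e^{px}$, so it is $N(p,1)$. The expected number of tosses is bounded uniformly in $p$.

Conversely, the sign of an $N(p,1)$ observation is a $\Phi(p)$-coin. The restriction of $\Phi^{-1}$ to $\Phi(J)$ extends to a smooth map from $[0,1]$ into $(0,1)$. By [10], every $C^{5/2}$ map of this kind has a factory with $\mathsf P(N>n)=O(n^{-5/4})$, uniformly in the bias. This yields a $p$-coin with bounded expected cost. $\square$

## 5. Conclusion

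Under normal noise of known variance, two quantities govern the integrated work needed to implement an acceptance rule: Wald's information bound and the $B^2_{1,1}$ seminorm. A race between Gaussian bumps attains their sum, up to an absolute factor and a term of order $1/|J|$. This places the two implementations of [1] within a classification of all continuous rules that depend only on the improvement. When only a symmetric error bound on a compact interval is required, the much simpler staged test has optimal order.

We have not estimated the constants, and the general construction is not designed for computational efficiency. It remains open to characterise the least value of $\sup_y\mathsf E_yT$, and the least expected work under an arbitrary distribution of the improvement.
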